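# Optimal Model Tracking for Dynamic Distributed Learning under Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained over a network of devices must be refreshed as the devices' data drift. We determine, up to absolute constants, how close to stationary such a model can be kept. The losses are non-convex and mean-squared $\beta$-smooth, with gradient variance $\sigma^2$. The model has $M$ parameters and is refreshed every $\Omega$ data arrivals, and the expected loss of any fixed model changes by at most $\Delta$ per arrival. For small $\delta=\beta\Delta/\sigma^2$ and a budget of $J\ge1/\delta$ loss and gradient evaluations per refresh, the minimax long-run gradient norm is of order

$$\sqrt{\beta\Delta\Omega}+\sigma\min\Big\{\delta^{1/4},\ \delta^{1/3}\Big(\frac{M}{\min\{\log J,\sqrt M\}}\Big)^{1/6}\Big\}.$$

This includes learners with all raw data and unlimited computation, for which the dimension enters as $M^{1/12}$. Stochastic gradient descent therefore has the best possible rate exactly when $M\gtrsim1/\delta$. For smaller models it can be beaten, but reaching the statistical limit takes $\exp(\Theta(\sqrt M))$ evaluations, apart from a factor polynomial in $1/\delta$.

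## I. Introduction

Federated learning trains one model on data collected at many devices [2]. These data change over time, so training does not end. The network alternates between global aggregations and idle periods, and the deployed model ages in between.

Parallel successive learning (PSL) [1] gave a convenient formulation of this situation. It measures *model/concept drift* by the change in the loss of a fixed model, which makes sense for non-convex losses. It then bounds the average gradient norm of a method based on stochastic gradient descent (SGD), and uses that bound to allocate network resources. The bound gives sufficient conditions for one method. We ask what data rate, idle time and computation are necessary and sufficient over all methods.

### A. Related Work

Without drift, SGD finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples [3]. Under mean-squared smoothness, variance reduction needs only $O(\epsilon^{-3})$ samples in every dimension [4], which is optimal for first-order methods [5]. Foster et al. [6] distinguish gradient access from full access to the sampled losses. We treat both.

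The closest results on drift in loss values are [7] and [8]. Besbes, Gur and Zeevi [7] find the optimal regret for convex and strongly convex losses. Guan, Zhou and Liang [8] treat non-convex losses and show that SGD is optimal among linear-span methods. The strongly convex and non-convex rates both correspond to $\delta^{1/4}$ in our notation. Both works allow one noisy observation per step, which excludes variance reduction and data reuse. Other works study local regret [9], [10], or tracking under other descriptions of drift [11]–[13].

For static functions, dimension-dependent gaps between polynomially and exponentially many queries are known for optimization under pointwise perturbations [14] and for smoothing [15]. To our knowledge, the optimal tracking rate was not known for any learner that may evaluate a data point more than once.

### B. Shortcomings of Existing Analyses and Solution Overview

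*1) Drift as an additional initial gap.* In the bounds of [1], accumulated drift is added to the initial suboptimality. The same substitution in the bound of [4] would predict a tracking error $\delta^{1/3}$ in every dimension. This prediction is false. A change of size $A$ in the loss can move the gradient by $\sqrt{\beta A}$, so the reference gradient of a variance-reduced method goes stale quickly.

*2) Recovering the change in the gradient.* The difference between two recent losses is uniformly small. After smoothing, its gradient must nearly vanish somewhere close to the current model. Such a point is a reference whose gradient is known without being measured, and gradient differences carry this knowledge to the current model. We show that a list of $e^{O(L)}$ random points contains a reference that is $\sqrt L$ times more accurate than Gaussian smoothing alone guarantees. The data can select from this list as long as $L\le\sqrt M$.

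### C. Summary of Contributions

- We determine the minimax tracking error, without logarithmic losses, jointly in the drift, dimension, idle time and computation budget (Theorem 1).
- We give a learner that attains it (Algorithm 1), and lower bounds that hold even when every data point is sent to the server.
- We show that SGD remains optimal for large models under pointwise smoothness and bounded noise (Proposition 3).
- We derive the data rate and idle time that a network needs for a target error (Corollary 1).

Several tools are borrowed. The upper bound uses Gaussian smoothing [16], the entropy cost of a drifted Brownian motion [17], and minimum-distance selection [18]. The lower bound uses rare informative samples as in [5], and an exponentially large family of randomly weighted ridge functions as in [19].

## II. System Model

**The setting in a nutshell.** Data points arrive one at a time somewhere in the network. At each global aggregation the server may use all points collected so far, and it then deploys a model until the next aggregation. We charge the gradient norm of the deployed model at every time, including idle times.

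Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant that may change between lines.

### A. Dynamic Model Tracking Problem

Time $t=1,2,\dots$ counts arrivals. The points $z_t\sim P_t$ are independent, where $P_t$ is the current mixture of the devices' distributions. The sequence $(P_t)$ is fixed in advance and unknown. Each loss $f(\cdot,z)$ is continuously differentiable on $\mathbb R^M$. The global loss is $F_t(w)=\mathbb E f(w,z_t)$, with $\nabla F_t(w)=\mathbb E\nabla f(w,z_t)$.

**Assumption 1 (Mean-Squared Smoothness).** For all $t,w,w'$,
$$\mathbb E\|\nabla f(w,z_t)-\nabla f(w',z_t)\|^2\le\beta^2\|w-w'\|^2 .$$

**Assumption 2 (Bounded Data Variability).** For all $t,w$,
$$\mathbb E\|\nabla f(w,z_t)-\nabla F_t(w)\|^2\le\sigma^2 .$$

**Assumption 3 (Model/Concept Drift).** For all $t,w$, we have $F_t(w)\ge0$ and
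$$|F_{t+1}(w)-F_t(w)|\le\Delta .$$

### B. Learners, Idle Times and Computation

Aggregation $k\ge0$ takes place after arrival $k\Omega$. It produces the model $w_t$ deployed for $k\Omega<t\le(k+1)\Omega$. A learner may be randomized and knows $M,\beta,\sigma,\Delta$.

A learner with budget $J$ makes at most $J$ adaptive calls at aggregation $k$. Each call returns $f(w,z_s)$ and $\nabla f(w,z_s)$ for a chosen $w$ and a chosen $s\le k\Omega$. Budget $J=\infty$ means that the learner is given the entire functions $f(\cdot,z_s)$. Memory and communication are free. Any way of offloading, stratifying or reusing the collected data is thus covered by $J=\infty$.

**Definition 1 (Tracking Error).** The tracking error of a learner on an instance is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_t(w_t)\| .$$
The minimax error $\mathcal E^\star$ is the infimum over learners of its supremum over all instances satisfying Assumptions 1–3.

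**Remark 1.** We track the loss of the current data distribution, whereas [1] tracks the loss of the currently stored datasets. Also, [1] bounds only increases of the loss and assumes only that the local average losses are smooth. Our lower bounds remain valid when the drift and smoothness assumptions are weakened in these two ways. Our upper bound uses Assumptions 1 and 3 as stated.

## III. Minimax Analysis of Model Tracking

**Theorem 1 (Minimax Tracking Error).** *There is an absolute constant $\delta_0>0$ with the following property. Let $M,\Omega\ge1$ be integers, $0<\delta=\beta\Delta/\sigma^2\le\delta_0$, and $1/\delta\le J\le\infty$. Put $L=\min\{\log J,\sqrt M\}$. Then*
$$\mathcal E^\star\asymp\sqrt{\beta\Delta\Omega}+\sigma\min\big\{\delta^{1/4},\ \delta^{1/3}(M/L)^{1/6}\big\}.\tag{1}$$
*The lower bound holds even if every $F_t$ is strongly convex with condition number at most $3$.*

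*Proof.* The lower bound is Proposition 2 below. For the upper bound, apply Proposition 1 with $L'=\min\{(\log J)/60,\sqrt M\}$. For small $\delta_0$ we have $L'\ge1$, and the number of calls is at most $CJ^{2/3}J^{1/6}\le J$. Since $L'\ge L/60$, the error is as claimed. ∎

**Main Takeaways.** For $\Omega=1$, the first term of (1) is negligible and the theorem reads as follows.

| Learners | $\mathcal E^\star/\sigma$ | Equals the SGD rate $\delta^{1/4}$ when |
|---|---|---|
| unrestricted | $\delta^{1/3}\min\{M,\delta^{-1}\}^{1/12}$ | $M\gtrsim\delta^{-1}$ |
| $\log J\le\sqrt M$ | $\delta^{1/3}\min\{M/\log J,\delta^{-1/2}\}^{1/6}$ | $M\gtrsim\delta^{-1/2}\log J$ |

(i) Variance reduction keeps its full benefit under drift only in bounded dimension. (ii) When $M=o(1/\delta)$, reaching the unrestricted error up to a constant requires $\log J\gtrsim\sqrt M$. This separation needs no complexity assumption. (iii) Non-convexity costs nothing beyond the strongly convex case.

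Rescaling $w$ by $\sigma/\beta$ and $f$ by $\sigma^2/\beta$, we assume from now on that $\beta=\sigma=1$ and $\Delta=\delta$. Each $F_t$ is then $1$-smooth. If $G$ is $2$-smooth and $|G|\le A$, a gradient step lowers $G$ by at least $\|\nabla G\|^2/4$. Hence
$$\|\nabla G\|\le3\sqrt A,\qquad\text{and in particular}\qquad\|\nabla F_t-\nabla F_s\|\le3\sqrt{\delta|t-s|}.\tag{2}$$

We first show how to find reference points. Let $G_q(x)=\mathbb E\,G(x+\sqrt q Z)$ with $Z\sim\mathcal N(0,I)$.

**Lemma 1 (Flat Points of a Bounded Function).** *Let $G$ be continuous with $|G|\le A$, and fix $w$, $s>0$ and $L\ge1$. Draw $\tau$ uniformly from $[0,1]$ and then $X\sim\mathcal N(0,\tau s^2I)$. The vector $Y=\nabla G_{(2-\tau)s^2}(w+X)$ satisfies*
$$\|Y\|\le\frac As\qquad\text{and}\qquad\Pr\Big(\|Y\|\le\frac{2A}{s\sqrt L}\Big)\ge\frac{e^{-2L}}4 .$$

*Proof.* See Appendix A. ∎

The next lemma estimates the gradient of a uniformly small function. It does not use the variance bound.

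**Lemma 2 (Gradient of a Small Function).** *Let $g_1,\dots,g_n,g'_1,\dots,g'_n$ be independent random losses satisfying Assumption 1 with $\beta=1$. Suppose that $G=\frac1n\sum_j\mathbb Eg_j$ and $G'=\frac1n\sum_j\mathbb Eg'_j$ are bounded in absolute value by a known $A>0$. For fixed $w$ and $1\le L\le\sqrt M$, there is an estimator $\hat\nu$ that uses $O(ne^{10L})$ calls and satisfies*
$$\mathbb E\|\hat\nu-\nabla G(w)\|\lesssim\sqrt A\Big(\frac M{Ln}\Big)^{1/4}+\|\nabla G(w)-\nabla G'(w)\| .$$

*Proof.* See Appendix B. ∎

We apply Lemma 2 on windows of doubling length. At time $t$, let $I_j=\{t-2^j+1,\dots,t\}$, and let $\bar F_j$ be the average of $F_s$ over $s\in I_j$. Let $\bar w_j=w_{t-2^j+1}$, which is independent of the data in $I_j$. For $2^m\le t$, telescoping gives
$$\nabla F_t(w_t)=\underbrace{\nabla\bar F_m(\bar w_m)}_{(a)}+\sum_{j=0}^{m-1}\underbrace{\big[\nabla\bar F_j(\bar w_j)-\nabla\bar F_j(\bar w_{j+1})\big]}_{(b_j)}+\sum_{j=0}^{m-1}\underbrace{\nabla(\bar F_j-\bar F_{j+1})(\bar w_{j+1})}_{(c_j)}.\tag{3}$$
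Terms $(a)$ and $(b_j)$ are those of ordinary variance reduction. Terms $(c_j)$ account for the drift.

---

**Algorithm 1: Drift-corrected tracking** (parameter $1\le L\le\sqrt M$)

Set $\epsilon=\min\{\delta^{1/4},\delta^{1/3}(M/L)^{1/6}\}$. Let $B$ be the least multiple of $\Omega$ with $B\ge\epsilon^2/\delta$, let $\gamma=\sqrt{B\delta}$, and let $m$ be the least integer with $2^m\ge\epsilon^{-2}$. Start at $w_1=0$. At each multiple $t\ge2^m$ of $B$:

1. If $\epsilon=\delta^{1/4}$, let $\hat g$ be the average of $\nabla f(w_t,z_s)$ over the last $\lceil\epsilon^{-2}\rceil$ arrivals.
2. Otherwise, let $\hat g$ be the sum of the following estimates of the terms in (3).
   - Estimate $(a)$ and $(b_j)$ by sample averages over $I_m$ and $I_j$, respectively.
   - Estimate $(c_0)$ by $0$.
   - For $j\ge1$, estimate $(c_j)$ by Lemma 2. Use the losses $\frac12[f(\cdot,z_s)-f(\cdot,z_{s-2^j})]$, $s\in I_j$, split into two halves by the parity of $s$, with $A=2^{j-1}\delta$.
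3. Deploy $w_{t+1}=w_t-\gamma\hat g/\|\hat g\|$, or keep $w_t$ if $\hat g=0$.

At all other times the model is unchanged.

---

**Proposition 1 (Performance of Algorithm 1).** *For $\delta\le1$, Algorithm 1 has tracking error $\lesssim\epsilon+\sqrt{\delta\Omega}$. It makes $O(\delta^{-2/3}e^{10L})$ calls per aggregation.*

*Proof.* See Appendix C. ∎

**Proposition 2 (Lower Bound).** *Under the conditions of Theorem 1, every learner has tracking error*
$$\gtrsim\sqrt{\delta\Omega}+\min\{\delta^{1/4},\delta^{1/3}(M/L)^{1/6}\}$$
*on some instance with $\frac14I\preceq\nabla^2F_t\preceq\frac34I$ for all $t$.*

*Proof.* See Appendix D. ∎

Like the instances of [5], those of Proposition 2 contain rare data points with large gradients. The optimality of SGD for large models does not depend on this feature.

**Proposition 3 (Pointwise Assumptions).** *If $\delta\le\delta_0$ and $M\ge C\delta^{-2}$, every learner, even with $J=\infty$, has tracking error $\gtrsim\delta^{1/4}$ on some instance in which each $f(\cdot,z)$ is $1$-smooth and $\|\nabla f(w,z_t)-\nabla F_t(w)\|\le1$ always.*

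*Proof.* See Appendix E. ∎

## IV. Network-Aware Model Tracking

We now return to physical units. Suppose that the network collects $\lambda$ points per second, the loss drifts by at most $\Delta_{\mathsf s}$ per second, and aggregations are $\Omega_{\mathsf s}$ seconds apart. Then $\Delta=\Delta_{\mathsf s}/\lambda$ and $\Omega=\lambda\Omega_{\mathsf s}$.

**Corollary 1 (Resources Needed for a Target Error).** *In the range of Theorem 1, the following two conditions are together necessary and sufficient, up to absolute constants, for tracking error $\varepsilon$:*
$$\Omega_{\mathsf s}\lesssim\frac{\varepsilon^2}{\beta\Delta_{\mathsf s}},\qquad\lambda\gtrsim\beta\Delta_{\mathsf s}\min\Big\{\frac{\sigma^2}{\varepsilon^4},\ \frac{\sigma}{\varepsilon^3}\sqrt{\frac ML}\Big\}.$$

*Proof.* Require each term of (1) to be $\lesssim\varepsilon$, and substitute $\delta=\beta\Delta_{\mathsf s}/(\lambda\sigma^2)$. ∎

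**Main Takeaways.** The analysis in [1] prescribes idle times inversely proportional to the drift. Corollary 1 shows that, at a fixed target error, every learner needs this scaling. It also shows that moving raw data cannot lower the required data rate by more than a constant factor. The lower bound allows all data to be pooled, while Algorithm 1 only asks devices to evaluate their own points at broadcast models. Additional computation does lower the data rate. It can reduce the factor $\sqrt{M/L}$ to $M^{1/4}$, and no further.

## V. Conclusion

We determined the minimax error of tracking a non-convex loss under drift in loss values. Drift makes the optimal rate depend on the model dimension, and it separates gradient-based learners from unrestricted ones. Three questions remain open: the exact dependence on $M$ under pointwise assumptions, the rate for small models when only increases of the loss are bounded, and adaptation to unknown drift.

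## References

[1] S. Hosseinalipour, S. Wang, N. Michelusi, V. Aggarwal, C. G. Brinton, D. J. Love, and M. Chiang, "Parallel successive learning for dynamic distributed model training over heterogeneous wireless networks," arXiv:2202.02947.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[4] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path integrated differential estimator," arXiv:1807.01695.

[5] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[6] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," arXiv:1902.04686.

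[7] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[8] Z. Guan, Y. Zhou, and Y. Liang, "On the hardness of online nonconvex optimization with single oracle feedback," *ICLR*, 2024.

[9] E. Hazan, K. Singh, and C. Zhang, "Efficient regret minimization in non-convex games," *ICML*, 2017.

[10] N. Hallak, "A stationarity-based regret framework for time-varying nonconvex composite optimization," arXiv:2611.27218.

[11] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Mach. Learn. Res.*, 2023.

[12] S. Sahu, C. J. Hogan, and M. T. Wells, "On the provable suboptimality of momentum SGD in nonstationary stochastic optimization," arXiv:2601.12238.

[13] "Drift, computation, and prediction: Toward an optimization foundation for continual learning," arXiv:2612.43520.

[14] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, "On the local minima of the empirical risk," arXiv:1803.09357.

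[15] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, 2022.

[16] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[18] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[19] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[21] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.

## Appendix A: Proof of Lemma 1

By translating and rescaling, take $w=0$ and $A=s=1$. For a unit vector $e$,
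$$\langle\nabla G_q(x),e\rangle=q^{-1/2}\,\mathbb E[G(x+\sqrt qZ)\langle Z,e\rangle].$$
Thus $\|\nabla G_q\|\le1$ for $q\ge1$, which is the first claim.

For $\tau\in[0,1]$, let $H(\tau,x)=G_{2-\tau}(x)$. This function has bounded derivatives of all orders and solves $\partial_\tau H+\frac12\operatorname{tr}\nabla^2H=0$. Let $W$ be a standard Brownian motion, and let $U$ solve
$$dU_\tau=L\,\nabla H(\tau,U_\tau)\,d\tau+dW_\tau,\qquad U_0=0 .$$
By Itô's formula,
$$L\,\mathbb E\int_0^1\|\nabla H(\tau,U_\tau)\|^2d\tau=\mathbb EH(1,U_1)-H(0,0)\le2 .\tag{4}$$

Let $S=\{(\tau,x):\|\nabla H(\tau,x)\|^2\le4/L\}$, and draw $\tau$ uniformly and independently. By (4) and Markov's inequality, $p_1=\Pr((\tau,U_\tau)\in S)\ge1/2$. We must bound $p_0=\Pr((\tau,W_\tau)\in S)$ from below.

By Girsanov's theorem and (4), the relative entropy of the law of $U$ with respect to that of $W$ is
$$\frac{L^2}2\,\mathbb E\int_0^1\|\nabla H(\tau,U_\tau)\|^2d\tau\le L .$$
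Data processing gives $L\ge p_1\log(1/p_0)-\log2$. Hence $p_0\ge e^{-2L}/4$. ∎

## Appendix B: Proof of Lemma 2

Put $\nu=\nabla G(w)$ and $D=M/L$, so that $D\ge L$. Set
$$\ell=\sqrt A\,(n/D)^{1/4},\qquad s=\ell/\sqrt L,\qquad K=\lceil4Le^{2L}\rceil\le e^{5L}.$$

**Constructing the candidates.** Draw $K$ independent pairs $(\tau_i,X_i)$ as in Lemma 1, with corresponding vectors $Y_i$. Draw independent $\zeta_{ij}\sim\mathcal N(0,(2-\tau_i)s^2I)$, and compute
$$\nu_i=\frac1n\sum_{j=1}^n\big[\nabla g_j(w)-\nabla g_j(w+X_i+\zeta_{ij})\big].$$

Let $i_\star$ minimize $\|Y_i\|$. This index is used only in the analysis, and it is determined by the pairs $(\tau_i,X_i)$. By Lemma 1, the probability that all $\|Y_i\|$ exceed $2A/\ell$ is at most $e^{-L}$. Therefore
$$\mathbb E\|Y_{i_\star}\|\le2A/\ell+e^{-L}A/s\le3A/\ell .$$

Given all the pairs, $\nu_i$ is an average of independent vectors and has mean $\nu-Y_i$. By Assumption 1, its variance is at most $(\|X_i\|^2+2s^2M)/n$. Since $\mathbb E\exp(\|X_i\|^2/4s^2)\le2^{M/2}$, Jensen's inequality gives
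$$\mathbb E\max_i\|X_i\|^2\le4s^2(\log K+M)\lesssim s^2M=\ell^2D .$$
It follows that
$$\mathbb E\|\nu_{i_\star}-\nu\|\lesssim A/\ell+\ell\sqrt{D/n}.\tag{5}$$

**Testing along a direction.** Let $\mathcal U$ consist of the unit vectors $(\nu_i-\nu_k)/\|\nu_i-\nu_k\|$ with $\nu_i\ne\nu_k$. If $\mathcal U$ is empty, output the common candidate. Otherwise condition on $\mathcal U$, which is independent of the $g'_j$. For $e\in\mathcal U$, define
$$T_j(e)=\langle\nabla g'_j(w),e\rangle-\frac{g'_j(w+\ell e)-g'_j(w)}\ell=\int_0^1\langle\nabla g'_j(w)-\nabla g'_j(w+\theta\ell e),e\rangle\,d\theta .$$
The second expression gives $\mathbb ET_j(e)^2\le\ell^2$. The first, together with $|G'|\le A$, gives
$$\Big|\frac1n\sum_j\mathbb ET_j(e)-\langle\nabla G'(w),e\rangle\Big|\le\frac{2A}\ell .$$

Let $\hat T(e)$ be the average of the $T_j(e)$ after each is clipped to $[-b,b]$, where $b=\ell\sqrt{n/L}$. Clipping changes each mean by at most $\ell^2/b=\ell\sqrt{L/n}$. The clipped variables are independent, bounded by $b$, and have variance at most $\ell^2$. Bernstein's inequality and a union bound [20, Ch. 2] give
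$$\mathbb E\max_{e\in\mathcal U}|\hat T(e)-\mathbb E\hat T(e)|\lesssim\ell\sqrt{\frac{\log(2K^2)}n}+\frac{b\log(2K^2)}n\lesssim\ell\sqrt{\frac Ln}.$$
Hence $\eta=\max_{e\in\mathcal U}|\hat T(e)-\langle\nu,e\rangle|$ satisfies
$$\mathbb E\eta\lesssim A/\ell+\ell\sqrt{L/n}+\|\nabla G(w)-\nabla G'(w)\| .\tag{6}$$

**Selecting a candidate.** Output the candidate $\hat\nu$ that minimizes the score $\max_{e\in\mathcal U}|\langle\nu_i,e\rangle-\hat T(e)|$. The score of $\nu_{i_\star}$ is at most $\|\nu_{i_\star}-\nu\|+\eta$, and the score of $\hat\nu$ is no larger. Testing in the direction of $\hat\nu-\nu_{i_\star}$ shows that $\|\hat\nu-\nu_{i_\star}\|$ is at most the sum of the two scores. Thus
$$\|\hat\nu-\nu\|\le3\|\nu_{i_\star}-\nu\|+2\eta .$$
Now apply (5) and (6), using $L\le D$ and $A/\ell=\ell\sqrt{D/n}=\sqrt A\,(D/n)^{1/4}$. The number of calls is $O(nK^2)$. ∎

## Appendix C: Proof of Proposition 1

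We have $\epsilon\ge\delta^{1/3}$, $2^m\le2\epsilon^{-2}$ and $\epsilon\le\gamma\le\epsilon+\sqrt{\delta\Omega}$. The number of calls per update is $O(2^me^{10L})$, as claimed. We first show that at every update
$$\mathbb E\|\hat g-\nabla F_t(w_t)\|\lesssim\gamma .\tag{7}$$

If $\epsilon=\delta^{1/4}$, then $B\ge\lceil\epsilon^{-2}\rceil$, so the points used are independent of $w_t$. The sampling error is at most $\epsilon$, and the bias is at most $3\gamma$ by (2).

Otherwise $\epsilon^3=\delta\sqrt D$, where $D=M/L$. We bound the expected error of each term of (3) separately and use the triangle inequality, so the terms need not be independent. In each term, the evaluation points $\bar w_j$ or $\bar w_{j+1}$ are independent of the data that the term uses.

**Term $(a)$.** By Assumption 2, the error is at most $2^{-m/2}\le\epsilon$.

**Terms $(b_j)$.** At most $2^j/B+1$ updates separate $\bar w_j$ from $\bar w_{j+1}$. By Assumption 1, the total error is at most
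$$\sum_{j<m}2^{-j/2}\gamma\Big(\frac{2^j}B+1\Big)\lesssim\frac{\gamma}{B\epsilon}+\gamma=\frac\delta{\gamma\epsilon}+\gamma\le\frac{\delta}{\epsilon^2}+\gamma\le2\gamma .$$

**Terms $(c_j)$.** By (2), $\|(c_0)\|\lesssim\sqrt\delta$. For $j\ge1$, the losses given to Lemma 2 are independent and satisfy Assumption 1. Each half has $n=2^{j-1}$ of them. By Assumption 3, the two means satisfy
$$|G|,|G'|\le n\delta,\qquad|G-G'|\le\delta,\qquad\tfrac12(G+G')=\bar F_j-\bar F_{j+1}.$$
By (2), $\|\nabla G-\nabla G'\|\le3\sqrt\delta$. Lemma 2 therefore bounds the error by $C\delta^{1/2}(2^jD)^{1/4}$. The sum over $j<m$ is geometric, and is at most $C\delta^{1/2}D^{1/4}\epsilon^{-1/2}=C\epsilon$. This proves (7).

**Descent.** At an update time $t$, smoothness gives
$$F_t(w_{t+1})\le F_t(w_t)-\gamma\|\nabla F_t(w_t)\|+2\gamma\|\hat g-\nabla F_t(w_t)\|+\gamma^2/2 .$$
Also $w_{t+B}=w_{t+1}$ and $F_{t+B}\le F_t+\gamma^2$. Sum over the update times and use (7) and $F_t\ge0$. The limiting average of $\mathbb E\|\nabla F_t(w_t)\|$ over update times is then $\lesssim\gamma$.

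For $t-B<s\le t$ we have $w_s=w_t$, and (2) gives $\|\nabla F_s(w_s)\|\le\|\nabla F_t(w_t)\|+3\gamma$. The average over all times is therefore also $\lesssim\gamma$. ∎

## Appendix D: Proof of Proposition 2

We use random instances. Suppose that $\Pr(\|\nabla F_t(w_t)\|\ge\epsilon/8)\ge0.3$ for at least a quarter of all times, where the probability includes the draw of the instance. Apply the reverse Fatou lemma to the time averages of these probabilities conditioned on the instance. It shows that some fixed instance has tracking error $\gtrsim\epsilon$. It suffices to establish this for each of the two terms of the bound.

### 1) Building blocks

Fix a smooth radial function $\chi:\mathbb R^M\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$, with $\|\nabla\chi\|,\|\nabla^2\chi\|\le C$. Fix a smooth $\phi:\mathbb R\to\mathbb R$ with $\phi(y)$ between $0$ and $y$, with $\phi(y)=0$ for $|y|\le1$, and with $\phi(y)=y$ for $|y|\ge2$. For a unit vector $u$ and a width $0<\ell\le1$, define
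$$\Lambda_u(x)=\chi(x)\langle u,x\rangle,\qquad R_u(x)=\chi(x)\,\ell\,\phi(\langle u,x\rangle/\ell).$$
For every unit vector $h$, direct differentiation gives
$$|\Lambda_u-R_u|\le2\ell,\qquad\|\nabla\Lambda_u\|,\|\nabla^2\Lambda_u\|,\|\nabla R_u\|\le C,\qquad\|\nabla^2R_u\,h\|\le C\Big(1+\frac{|\langle u,h\rangle|}\ell\Big).\tag{8}$$
Call $u$ *active at $x$* if $\|x\|\le1$ and $|\langle u,x\rangle|\ge\ell$. If $u$ is not active at $x$, then $R_u$ vanishes near $x$.

We also use the restricted isometry property of random sign matrices [21]. If $k,V\ge2$ and $M\ge Ck\log V$, there is a set $\mathcal V$ of $V$ unit vectors in $\mathbb R^M$ such that
$$\tfrac12\|y\|^2\le\Big\|\sum_{u\in\mathcal V}y_uu\Big\|^2\le\tfrac32\|y\|^2\quad\text{whenever $y$ has at most $k$ nonzero entries.}\tag{9}$$
Distinct members of $\mathcal V$ are then at distance at least $1$, and any $k$ members satisfy $\sum_u\langle u,h\rangle^2\le\frac32\|h\|^2$ for all $h$.

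Take $k=\lceil2/\ell^2\rceil$. Then fewer than $k$ members are active at any $x$, since $k$ active members would give $2\le k\ell^2\le3/2$. Hence, for every $x$ and every unit $h$,
$$\sum_{u\in\mathcal V\text{ active at }x}\Big(1+\frac{\langle u,h\rangle^2}{\ell^2}\Big)\le\frac4{\ell^2}.\tag{10}$$

### 2) The instance

We use absolute constants $C_1$ (large), $c_1$ (small) and $c_2$ (small compared with $c_1$). Set
$$\ell=\min\Big\{1,\max\big\{\delta^{1/4},C_1\sqrt{L/M}\big\}\Big\},\qquad\epsilon=c_2(\delta/\ell)^{1/3}.$$
Then $\epsilon\gtrsim\min\{\delta^{1/4},\delta^{1/3}(M/L)^{1/6}\}$ and $c_2\delta^{1/3}\le\epsilon\le c_2\ell$. Further set
$$p=\epsilon^2/c_1^2,\qquad n=\lfloor1/(20p)\rfloor,\qquad\kappa=c_1\ell/\epsilon .$$
For small $c_2$, we have $p\le1/40$, $n\ge1/(40p)$ and $\kappa\ge2$.

Divide time into epochs of length $2n$. At the $i$-th time $t$ of an epoch, let $a_t=\min\{i,2n-i\}/n$. Each epoch has its own independent random unit vector $v$, and
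$$F_t(x)=1+\tfrac14\|x\|^2+a_t\epsilon\,\big(\Lambda_v(x)-R_v(x)\big).$$
By (8), $F_t\ge0$, and the drift per arrival is at most $2\epsilon\ell/n\le80c_2^3\delta/c_1^2\le\delta$. The last term of $F_t$ has Hessian norm at most $C\epsilon/\ell\le1/4$, so $\frac14I\preceq\nabla^2F_t\preceq\frac34I$.

Near the point $-2a_t\epsilon v$ we have $\chi=1$ and $R_v=0$, so this point is the minimizer of $F_t$. Therefore
$$\|\nabla F_t(w)\|\ge\tfrac14\|w+2a_t\epsilon v\| .\tag{11}$$

The loss of the data point $z_t$ is
$$f(x,z_t)=1+\tfrac14\|x\|^2+a_t\epsilon\Big(\frac{b_t}p\Lambda_v(x)-\sum_uy_{t,u}R_u(x)\Big),$$
where the $b_t$ are independent Bernoulli$(p)$ variables. The laws of $v$ and $y_t$ depend on the case.

- **Case A: $\ell=1$ or $\log J\le\sqrt M$.** The vector $v$ is uniform on the sphere, and the sum consists of the single term $R_v$.
- **Case B: $\ell<1$ and $\log J>\sqrt M$.** Here $M\ell^4\ge C_1^4$, so there is a set $\mathcal V$ as in (9) with $k=\lceil2/\ell^2\rceil$ and $V=\lceil\exp(4/\ell^2)\rceil$. The vector $v$ is uniform on $\mathcal V$. Given $v$,the coefficients $y_{t,u}\in\{-\kappa,\kappa\}$, $u\in\mathcal V$, are independent of each other and of the $b_t$. Their mean is $1$ for $u=v$ and $0$ otherwise.

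In both cases $\mathbb Ef(\cdot,z_t)=F_t$. Let $\xi_t=f(\cdot,z_t)-F_t$. Since the coefficients are independent, (8) and (10) give, for all $x$ and unit $h$,
$$\mathbb E\|\nabla\xi_t(x)\|^2+\mathbb E\|\nabla^2\xi_t(x)h\|^2\le C\epsilon^2\Big(\frac1p+\frac{\kappa^2}{\ell^2}\Big)=2Cc_1^2\le\frac14 .$$
This proves Assumption 2. It also gives $\mathbb E\|\nabla^2f(x,z_t)h\|^2\le\frac9{16}+\frac14\le1$, and integrating along segments proves Assumption 1.

### 3) The learner cannot locate $v$

Fix a time $t$ with $a_t\ge1/2$. At least half of the times in each epoch qualify. By (11), it suffices to prove
$$\Pr\big(\|w_t+2a_t\epsilon v\|\ge a_t\epsilon\big)\ge0.3 .\tag{12}$$
Condition on all earlier epochs and on the learner's randomness. Let $\mathcal A$ be the event that $b_s=0$ throughout the epoch. It is independent of $v$ and the $y_s$, and $\Pr(\mathcal A)\ge1-2np\ge0.9$.

**Case A.** Consider the run in which every loss of this epoch is replaced by $1+\|x\|^2/4$. Its queries and its model $w_t^0$ do not depend on $v$.

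If $\ell=1$, then $R_v\equiv0$, so on $\mathcal A$ the real run equals this run, even for $J=\infty$.

If $\ell<1$, then $M\ell^2\ge C_1^2\log J$. Before time $t$, the learner makes at most $2nJ$ calls to this epoch's losses. This is at most $J^2$, because $n\lesssim\delta^{-2/3}$, $J\ge1/\delta$ and $\delta_0$ is small. For a fixed $x$, the spherical cap bound shows that $v$ is active at $x$ with probability at most $2e^{-M\ell^2/2}$. So $v$ is active at some query of the replaced run with probability at most $2J^{2-C_1^2/2}\le0.1$. On $\mathcal A$ and outside this event, the two runs agree by induction on the calls.

Thus $\Pr(w_t=w_t^0)\ge0.8$ in either situation. By the symmetry $v\mapsto-v$, we have $\Pr(\|w_t^0+2a_t\epsilon v\|\ge2a_t\epsilon)\ge1/2$. This proves (12).

**Case B.** On $\mathcal A$, the entire losses of the epoch are determined by the $2n$ vectors $y_s$, and we reveal all of these to the learner. Given $v$, their law differs from that of uniform signs in only $2n$ entries. Each of these entries contributes relative entropy at most $\kappa^{-2}$. The mutual information with $v$ is therefore at most $2n/\kappa^2\le1/(10\ell^2)$.

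By Fano's inequality, any guess of $v$ is correct with conditional probability at most
$$\frac{1/(10\ell^2)+\log2}{4/\ell^2}\le0.2 .$$
The points $-2a_t\epsilon u$, $u\in\mathcal V$, are at least $2a_t\epsilon$ apart. A model with $\|w_t+2a_t\epsilon v\|<a_t\epsilon$ would therefore identify $v$. The probability in (12) is thus at least $0.9\cdot0.8$.

### 4) The idle-time term

Use epochs of length $2\Omega$, with $a_t$ as above for $n=\Omega$, and with $v$ uniform on the sphere. For a large absolute constant $C_2$, set $\epsilon=\sqrt{\delta\Omega/C_2}$ and $\rho=C_2\epsilon$. Take the noiseless losses
$$f(x,z_t)=F_t(x)=\epsilon\rho+\tfrac14\|x\|^2+a_t\epsilon\rho\,\Lambda_v(x/\rho).$$
Since $|\Lambda_v|\le1$, they are nonnegative and drift by at most $\epsilon\rho/\Omega=\delta$. The last term has Hessian norm at most $C/C_2\le1/4$. The minimizer is again $-2a_t\epsilon v$, so (11) holds.

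The model deployed in the first half of an epoch was computed before the epoch began, and is independent of $v$. By symmetry, (12) holds at all those times with $a_t\ge1/2$. They make up at least a quarter of the epoch. ∎

## Appendix E: Proof of Proposition 3

We use the notation of Appendix D, with $n=\lceil\delta^{-1/2}\rceil$, $d=20n$, $\ell=1/d$ and $k=2d^2$. Since $M\ge C\delta^{-2}$, we can choose $d$ orthogonal subspaces, each containing a set $\mathcal V_i$ that satisfies (9) with $|\mathcal V_i|=\lceil e^d\rceil$. By orthogonality, their union $\mathcal V$ also satisfies (9).

In each epoch of length $2n$, draw independent uniform vectors $v_i\in\mathcal V_i$. At time $t$, draw a uniform index $i_t\in\{1,\dots,d\}$ and independent coefficients $y_{t,u}\in\{-2,2\}$. These have mean $1$ for $u\in\{v_1,\dots,v_d\}$ and mean $0$ otherwise. For a small absolute constant $c$, let
$$f(x,z_t)=1+\tfrac14\|x\|^2+ca_t\Big(\Lambda_{v_{i_t}}(x)-\frac1d\sum_{u\in\mathcal V}y_{t,u}R_u(x)\Big).$$
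Its mean is
$$F_t(x)=1+\tfrac14\|x\|^2+\frac{ca_t}d\sum_{i=1}^d\big(\Lambda_{v_i}(x)-R_{v_i}(x)\big).$$
This is nonnegative and drifts by at most $2c\ell/n\le\delta$.

Let $S(x)=\sum_uy_{t,u}\,\ell\,\phi(\langle u,x\rangle/\ell)$. At each point of the unit ball, fewer than $k$ terms are active. There, (9) gives
$$|S|,\ \|\nabla S\|\lesssim\sqrt k\lesssim d,\qquad\|\nabla^2S\|\lesssim1/\ell=d .$$
The sum over $u$ in $f$ equals $\chi S$. For small $c$, the last term of $f$ therefore always has gradient and Hessian of norm at most $1/4$. This proves the pointwise assumptions, and shows that $F_t$ is $\frac14$-strongly convex.

No $v_i$ is active at $x_t^\star=-(2ca_t/d)\sum_iv_i$, and $\chi=1$ near this point. Hence $x_t^\star$ is the minimizer of $F_t$.

Fix $i$ and a time with $a_t\ge1/2$. With probability at least $1-2n/d=0.9$, the index $i$ is never drawn during the epoch. In that case, the epoch's losses carry mutual information at most $2n/4=d/40$ about $v_i$. Fano's inequality bounds the probability of guessing $v_i$ by $(d/40+\log2)/d\le0.2$.

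Consequently, with probability at least $0.7$, the projection of $w_t-x_t^\star$ onto the $i$-th subspace has norm at least $ca_t/d$. The expected fraction of such indices is at least $0.7$, so with probability at least $0.4$ they make up at least half of all indices. On that event,
$$\|\nabla F_t(w_t)\|\ge\tfrac14\|w_t-x_t^\star\|\gtrsim d^{-1/2}\asymp\delta^{1/4}.$$
The averaging argument at the start of Appendix D completes the proof. ∎
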